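\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\lin}[1]{\langle #1\rangle}

\title{On Correlating Quantizers over Time\\ for Distributed Optimization on Heterogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

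\begin{document}
\maketitle

\begin{abstract}
Distributed quantized SGD (D-QSGD) keeps no memory, and the data-dissimilarity $\zeta^2$ appears in the leading term of its rate. The known remedies add memory, add communication or replace the quantizer. We ask what can be gained by changing only the random numbers that decide the rounding.

For QSGD and other standard quantizers we construct data-independent dithers, correlated over time, that replace $\zeta^2$ in the leading term by $\sigma\zeta$, where $\sigma^2$ is the gradient variance. With exact gradients, the iteration complexity drops from $\epsilon^{-2}$ to $\epsilon^{-3/2}$ on non-convex problems and from $\epsilon^{-1}$ to $\epsilon^{-1/2}$ on strongly convex problems, up to logarithms. We prove that for QSGD no choice of dithers improves the $\sigma\zeta$ term or these exponents. In the non-convex case a logarithmic factor is unavoidable too.
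\end{abstract}

\section{Introduction}
A server and $n$ workers want to solve
\begin{align}
f^\star := \inf_{\xx\in\R^d}\Big[f(\xx):=\frac1n\sum_{i=1}^n f_i(\xx)\Big]\,, \label{eq:main}
\end{align}
where worker $i$ can sample gradients of $f_i$ with variance at most $\sigma^2$, and a parameter $\zeta^2$ measures how much the local gradients disagree. In D-QSGD \citep{qsgd}, each worker rounds its gradient at random and the server steps along the average message. \citet{stich} showed that with quantizers of relative variance $\omega$, the number of iterations to reach $\E\norm{\nabla f}^2\le\epsilon$ is
\begin{align*}
\text{D-QSGD, independent rounding:}\qquad \cO\Big(\frac{\sigma^2+\omega(\sigma^2+\zeta^2)}{n\epsilon^2}\Big)\cdot LF_0\,.
\end{align*}
Here $L$ is the smoothness constant, $F_0\ge f(\xx_0)-f^\star$, and terms of order $1/\epsilon$ are left out in this section. The $\zeta^2$ term arises because the local gradients do not vanish at a solution, so neither does their rounding noise.

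That analysis takes the quantizers to be independent across workers and across iterations. In the last part of the same paper the first kind of independence is given up: if all workers use the same \emph{linear} map, $\zeta$ disappears although the algorithm is unchanged. Rounding is not linear, so this remedy does not apply to it. We ask about the second kind. \emph{If both the algorithm and the quantizer are kept, how much of the heterogeneity term can be removed by correlating the rounding over time?}

Our first contribution is a way to draw the rounding thresholds, or dithers, such that
\begin{align*}
\text{D-QSGD, balanced dithers:}\qquad \tilde\cO\Big(\frac{\sigma^2+\rho\sigma(\sigma+\zeta)}{n\epsilon^2}+\frac{\rho(\sigma+\zeta)}{\sqrt n\,\epsilon^{3/2}}\Big)\cdot LF_0
\end{align*}
iterations suffice when the local stochastic gradients are Lipschitz in mean square. The parameter $\rho$ is the relative grid width. For QSGD with $s$ levels, $\rho=\sqrt d/s$ and $\omega=\min\{\rho,\rho^2\}$. Thus for $\sigma=0$ plain QSGD reaches the $\epsilon^{-3/2}$ rate of distributed error feedback (D-EF-SGD) without storing any error.

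Our second contribution is a converse. For QSGD with $\rho\le2$, $\sigma\le\zeta$ and small $\epsilon$,
\begin{align*}
\text{D-QSGD, any correlation over time:}\qquad \Omega\bigg(\frac{\sigma^2+\rho\sigma\zeta}{n\epsilon^2}+\frac{\rho\zeta}{\sqrt n\,\epsilon^{3/2}}\sqrt{\log\frac{\rho^2\zeta^2}{n\epsilon}}\bigg)\cdot LF_0
\end{align*}
iterations are necessary. The first terms of the two bounds agree up to a constant, and the second terms up to one logarithm. For strongly convex problems we prove a lower bound that holds for every $\rho$, for every server algorithm, and for dithers that are also correlated across workers.

Finally, we show that no unbiased quantizer with a fixed bit budget, however it is correlated, makes the variance of the averaged messages independent of $\zeta$.

\section{Related Work}
The dependence on $\zeta$ can be removed, or made logarithmic, by changing the algorithm. DIANA \citep{diana} and EControl \citep{econtrol} store one or two vectors of length $d$ per worker. MARINA \citep{marina} and the anchored method of \citet{double} use occasional uncompressed rounds, and NEOLITHIC \citep{neolithic} spends several rounds on the residuals of each gradient. We do not compete with these rates. We determine what is possible when every message is the rounded current gradient.

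For that setting we know of no earlier improvement in the order of the heterogeneity term with a non-linear quantizer. Correlation across workers \citep{permk,suresh} reduces the variance of a single round. \citet{sadiev} found that quantization noise masks the benefit of reshuffling the data, and added DIANA-type memory to recover it. Closest to our question is the work of \citet{markov}, who run D-QSGD with sparsifiers driven by a Markov chain and report gains in experiments. Their analysis waits for the chain to mix, so it treats the dependence as a cost.

That evenly spread dithers average out quickly on a \emph{constant} input is well known, see for instance \citet{wu}. We also borrow the comparison of an epoch with its first iterate from the analysis of shuffled and quasi-Monte Carlo SGD \citep{rr,lu}. Those proofs need each update to be a Lipschitz function of the iterate. This holds for linear sparsifiers, but rounding is discontinuous, and its input depends on the earlier dithers. We overcome this with dithers that are evenly spread and yet hard to predict. Sequences with both properties were constructed by \citet{thinning} from Haar functions. Ours is a variant of theirs, built from the biased coin of \citet{efron}.

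The lower bounds use the discrepancy theorem of \citet{roth} and the inefficiency of non-adaptive thresholds, which is familiar from one-bit estimation \citep{kipnis}.

\section{Assumptions}\label{sec:ass}

\subsection{Regularity and noise}
Worker $i$ computes $\bg^i(\xx,\xi)$ from a sample $\xi$. Samples are independent across workers and iterations, and their law may depend on $i$. For all $i$, $\xx$ and $\yy$,
\begin{gather}
\E_\xi\,\bg^i(\xx,\xi)=\nabla f_i(\xx)\,,\qquad \E_\xi\norm{\bg^i(\xx,\xi)-\nabla f_i(\xx)}^2\le\sigma^2\,,\label{eq:noise}\\
\E_\xi\norm{\bg^i(\xx,\xi)-\bg^i(\yy,\xi)}^2\le L^2\norm{\xx-\yy}^2\,.\label{eq:smooth}
\end{gather}
Condition~\eqref{eq:smooth} holds for $L$-smooth sample losses, and for $L$-smooth $f_i$ with noise that does not depend on $\xx$. It implies that $f$ is $L$-smooth, which is all that the baseline rates of \citet{stich} require. When $f$ is $\mu$-strongly convex we write $\kappa:=L/\mu$. The $f_i$ need not be convex.

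\subsection{Gradient dissimilarity}
As in \citet{stich}, there are $\zeta\ge0$ and $Z\ge1$ such that
\begin{align}
\frac1n\sum_{i=1}^n\norm{\nabla f_i(\xx)}^2\le\zeta^2+Z^2\norm{\nabla f(\xx)}^2\,,\qquad\forall\xx\in\R^d\,.\label{eq:zeta}
\end{align}

\subsection{Quantizers}
A \emph{$\rho$-rounding} is a map $\cQ(\bg;\uu)=(q_j(\bg,u_j))_{j\in[d]}$ of a vector $\bg\in\R^d$ and a dither $\uu\in[0,1)^d$. Each $q_j(\bg,\cdot)$ is monotone, with width $w_j(\bg):=\sup_uq_j(\bg,u)-\inf_uq_j(\bg,u)$, and for all $\bg,\bg'$,
\begin{gather}
\int_0^1q_j(\bg,u)\,du=g_j\,,\qquad\sum_jw_j(\bg)^2\le\rho^2\norm{\bg}^2\,,\label{eq:width}\\
\sum_j\Big(\int_0^1|q_j(\bg,u)-q_j(\bg',u)|\,du\Big)^2\le9\norm{\bg-\bg'}^2\,.\label{eq:l1}
\end{gather}
Appendix~\ref{app:tech} verifies the following examples.
\begin{itemize}
\item QSGD with $s$ levels: $q_j=\lambda\lfloor g_j/\lambda+u\rfloor$, where $\lambda=\norm{\bg}/s$, and $\cQ(\mathbf 0;\uu)=\mathbf 0$. Here $\rho=\sqrt d/s$.
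\item Stochastic rounding to floating point numbers with $b$ mantissa bits and unrestricted exponent. Here $\rho=2^{-b}$. The case $b=0$ is natural compression \citep{natural}.
\item Random sparsification: $q_j=(g_j/p)\,\mathbf 1[u<p]$. Here $\rho=1/p$.
\end{itemize}
It also shows that every $\rho$-rounding satisfies $\norm{\cQ(\bg;\uu)}\le(1+\rho)\norm{\bg}$ and
\begin{align}
\sum_j\int_0^1|q_j(\bg,u)-q_j(\bg',u)|^2du\le\norm{\bg-\bg'}^2+3\rho\big(\norm{\bg}+\norm{\bg'}\big)\norm{\bg-\bg'}\,.\label{eq:l2}
\end{align}
The last term is only linear in $\norm{\bg-\bg'}$. It is the origin of the product $\sigma\zeta$ in our rates.

\section{Distributed QSGD with Balanced Dithers}

\subsection{Balanced dithers, Algorithm~\ref{alg}}
Fix an epoch length $m$ and let $K:=\max\{1,\lceil\log_2m\rceil\}$. A \emph{balanced sequence} $v_0,\dots,v_{m-1}\in[0,1)$ is drawn point by point. For each dyadic interval $I$ of length greater than $2^{-K}$, let $D_I$ be the number of earlier points in the left half of $I$ minus the number in the right half. To draw the next point, start at $I=[0,1)$ and move to the left half with probability
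\[
\frac12\Big(1-\frac{\operatorname{sign}(D_I)}{K}\Big)\,,\qquad\operatorname{sign}(0):=0\,,
\]
and to the right half otherwise. After $K$ such moves, pick a uniform point of the interval reached, which we call a leaf.

\begin{algorithm}[t]
\caption{D-QSGD with balanced dithers}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\xx_0$, stepsize $\gamma$, epoch length $m$, $\rho$-rounding $\cQ$
\For{$t=0,\dots,T-1$}\Comment{worker side}
\If{$m$ divides $t$}
\State draw a uniform $\zz^i\in[0,1)^d$ and a balanced sequence $v^i_t,\dots,v^i_{t+m-1}$, independently of all else
\EndIf
\State $\uu^i_t:=(\zz^i+v^i_t\mathbf 1)\bmod 1$
\State send to server: $\cQ(\bg^i_t;\uu^i_t)$, where $\bg^i_t:=\bg^i(\xx_t,\xi^i_t)$
\State $\xx_{t+1}:=\xx_t-\frac\gamma n\sum_{i=1}^n\cQ(\bg^i_t;\uu^i_t)$\Comment{server side}
\EndFor
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg} each $\uu^i_t$ is uniform on $[0,1)^d$, so the random map $\cQ(\cdot\,;\uu_t^i)$ has its usual law. The dithers do not depend on the data. They can be regenerated from a private seed with fewer than $2m$ counters, whatever the dimension. We abbreviate
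\[
\nu^2:=\sigma^2+\rho\sigma(\sigma+\zeta)\,,\qquad P:=1+\frac{\rho Z}{\sqrt n}+\frac{\rho Z^2}{n}\,.
\]
Both theorems below assume \eqref{eq:noise}--\eqref{eq:l1}.

\begin{theorem}[Non-convex]\label{thm:nc}
Let $0<\epsilon\le LF_0$ and $\ell:=\log\big(2+\frac{\rho}{\sqrt n}(Z+\frac{\sigma+\zeta}{\sqrt\epsilon})\big)$. There is an epoch length $m$ such that Algorithm~\ref{alg} with $\gamma=\frac1{528Lm}$ reaches $\frac1T\sum_{t<T}\E\norm{\nabla f(\xx_t)}^2\le\epsilon$ with
\[
T=\cO\bigg(\frac{\nu^2}{n\epsilon^2}+\ell^{3/2}\Big(\frac{\rho(\sigma+\zeta)}{\sqrt n\,\epsilon^{3/2}}+\frac P\epsilon\Big)\bigg)\cdot LF_0\,.
\]
\end{theorem}

\begin{theorem}[Strongly convex]\label{thm:sc}
Let $f$ be $\mu$-strongly convex. There are $m$ and $\gamma$ such that Algorithm~\ref{alg} reaches $\E f(\xx_{\rm out})-f^\star\le\epsilon$ with
\[
T=\tilde\cO\Big(\frac{\nu^2}{\mu n\epsilon}+\frac{\kappa\rho(\sigma+\zeta)}{\sqrt{\mu n\epsilon}}+\kappa^2P\Big)\,,
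\]
where $\xx_{\rm out}=\xx_{km}$, $0\le k<T/m$, with probability proportional to $(1-\mu\gamma m/2)^{-k}$.
\end{theorem}

\begin{remark}\label{rem:pl}
With another tuning, the last iterate attains the same bound with $\kappa P$ in place of $\kappa^2P$ and with the first term multiplied by $\kappa$. This is preferable when $\sigma=0$.
\end{remark}

\begin{table}[t]
\centering\small
\caption{Iteration complexities, without logarithms and without the terms free of $\sigma$ and $\zeta$. The first two rows are from \citet{stich}, with $\delta$ the contraction parameter of the compressor. Section~\ref{sec:lower} gives the scope of the last row.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Method & $\mu$-strongly convex & non-convex (times $LF_0$)\\\midrule
D-QSGD, independent & $\frac{\sigma^2+\omega(\sigma^2+\zeta^2)}{\mu n\epsilon}$ & $\frac{\sigma^2+\omega(\sigma^2+\zeta^2)}{n\epsilon^2}$\\[5pt]
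D-EF-SGD (with memory) & $\frac{\sigma^2}{\mu n\epsilon}+\frac{\sqrt\kappa(\sigma\sqrt\delta+\zeta)}{\delta\sqrt{\mu\epsilon}}$ & $\frac{\sigma^2}{n\epsilon^2}+\frac{\sigma\sqrt\delta+\zeta}{\delta\epsilon^{3/2}}$\\\midrule
D-QSGD, balanced & $\frac{\sigma^2+\rho\sigma(\sigma+\zeta)}{\mu n\epsilon}+\frac{\kappa\rho(\sigma+\zeta)}{\sqrt{\mu n\epsilon}}$ & $\frac{\sigma^2+\rho\sigma(\sigma+\zeta)}{n\epsilon^2}+\frac{\rho(\sigma+\zeta)}{\sqrt n\epsilon^{3/2}}$\\[5pt]
Lower bound, $\sigma\le\zeta$ & $\frac{\sigma^2+\rho\sigma\zeta}{\mu n\epsilon}+\frac{\rho\zeta}{\sqrt{\mu n\epsilon}}$ & $\frac{\sigma^2+\rho\sigma\zeta}{n\epsilon^2}+\frac{\rho\zeta}{\sqrt n\epsilon^{3/2}}$\\\bottomrule
\end{tabular}
\end{table}

\subsection{Discussion}
\paragraph{Exact gradients.}
For $\sigma=0$ the leading terms in Table~\ref{tab} vanish. For QSGD with $\rho\ge1$, the rescaled quantizer has $1/\delta=1+\omega$ of order $\rho$. Our non-convex heterogeneity term is then, up to logarithms, smaller by $\sqrt n$ than the stated bound for D-EF-SGD. That bound covers more compressors, and it has the better dependence on $\kappa$ in the strongly convex case.

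\paragraph{Noisy gradients.}
Noise occasionally moves a coordinate across its threshold, which changes the message by a whole grid step. Dithers drawn in advance cannot compensate for this. The improvement over independent rounding is therefore largest when $\sigma\ll\zeta$, for instance with large local batches on skewed data.

\subsection{Convergence proof}
We prove Theorem~\ref{thm:nc} here. The remaining proofs are in the appendix.

\paragraph{The dithers.} Part (b) below says that a balanced sequence is hard to predict, and part (c) that it is evenly spread.

\begin{lemma}\label{lem:seq}
In a balanced sequence, (a) each $v_t$ is uniform, and (b) the density of $v_t$ given $v_0,\dots,v_{t-1}$ is at most $\eu$. Moreover, (c) if $\varphi\colon[0,1)\to\R$ has total variation at most $W$, then for all $\tau\le m$,
\[
\E\Big(\sum_{t<\tau}\varphi(v_t)-\tau\int_0^1\varphi\Big)^2\le\frac{K^3W^2}{2}\,.
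\]
\end{lemma}
\begin{proof}
The conditional density is at most $(1+1/K)^K\le\eu$. The law of the sequence is invariant under the map that exchanges the two halves of one interval $I$ by translation. These maps act transitively on the leaves, which gives (a). The exchange at $I$ negates $D_I$ and preserves $D_J$ for $J\not\subseteq I$. Hence the counters after $\tau$ points satisfy $\E D_ID_J=0$ for $I\ne J$.

Next we show $\E D_I^2\le K^2$. Give each interval its own stream of coins. The number of visits to $I$ is determined by the coins of its ancestors, and we condition on it. At a visit, $|D_I|$ moves from $0$ to $1$, and otherwise changes by an independent step $\beta\in\{\pm1\}$ of mean $-1/K$. By induction $|D_I|\le1+Y$, where $Y$ starts at $0$ and is updated to $\max\{Y+\beta,0\}$ at every visit. Reversing the steps shows that $Y$ has the law of the running maximum of the walk. So $\Pr[Y\ge k]\le r^k$ with $r=\frac{K-1}{K+1}$, and
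\[
\E D_I^2\le\sum_{k\ge0}(2k+1)r^k=\frac{K(K+1)}2\le K^2\,.
\]

Now expand $\varphi=\int\varphi+\sum_Ia_I\chi_I+\psi$. Here $\chi_I$ is $1$ on the left half of $I$, $-1$ on the right half and $0$ elsewhere, and $\psi$ has mean zero on each leaf. Since $|a_I|$ is at most half the oscillation of $\varphi$ on $I$, each of the $K$ levels contributes at most $W^2/4$ to $\sum_Ia_I^2$. Likewise $\int\psi^2\le2^{-K}W^2/4$. Given the leaves of all points, the $\psi(v_t)$ are independent and centered. The left side of (c) therefore equals
\[
\sum_Ia_I^2\,\E D_I^2+\tau\int\psi^2\le(K^3+1)\frac{W^2}4\,.\qedhere
\]
\end{proof}

\paragraph{One epoch.} Consider an epoch that starts at $\yy$, condition on everything before it, and number its iterates $\xx_0=\yy,\dots,\xx_m$. Put $\eta:=\gamma m$, $H_i^2:=\sigma^2+\norm{\nabla f_i(\yy)}^2$, $H^2:=\frac1n\sum_iH_i^2$, and
\[
M^2:=\norm{\nabla f(\yy)}^2+\frac{\sigma^2+6\rho\sigma H}{nm}+\frac{2K^3\rho^2H^2}{nm^2}\,.
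\]
The epoch acts like one slightly biased SGD step with stepsize $\eta$. The gain is that $H^2$ is divided by $m^2$ rather than $m$.

\begin{lemma}\label{lem:epoch}
If $m\ge\rho/n$ and $\eta\le\frac1{36L}$, then
\[
R:=\max_{t\le m}\big(\E\norm{\xx_t-\yy}^2\big)^{1/2}\le4\eta M\,,\qquad\norm{\E\xx_m-\yy+\eta\nabla f(\yy)}\le36\eta^2LM\,.
\]
\end{lemma}
\begin{proof}
Let $\tilde\bg^i_t:=\bg^i(\yy,\xi^i_t)$ be the gradient of the same sample at $\yy$. Then $\xx_\tau=\yy-\gamma S_\tau-\gamma\sum_{t<\tau}\Delta_t$, where $S_\tau$ and $\Delta_t$ are the averages over $i$ of
\[
S^i_\tau:=\sum_{t<\tau}\cQ(\tilde\bg^i_t;\uu^i_t)\,,\qquad\Delta^i_t:=\cQ(\bg^i_t;\uu^i_t)-\cQ(\tilde\bg^i_t;\uu^i_t)\,.
\]

\emph{The frozen sum.} The $S^i_\tau$ are independent with means $\tau\nabla f_i(\yy)$. We split their variance by conditioning on $\zz^i$ and the $v^i_t$. Coordinate $j$ of the conditional mean is $\sum_{t<\tau}\varphi_j(v^i_t)$, where
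\[
\varphi_j(v):=\E_\xi\,q_j\big(\bg^i(\yy,\xi),(z^i_j+v)\bmod1\big)\,.
\]
For every $\zz^i$, this function has integral $\nabla_jf_i(\yy)$ and variation at most $2\E_\xi w_j(\bg^i(\yy,\xi))$. By Lemma~\ref{lem:seq}(c) and \eqref{eq:width}, the conditional mean has variance at most $2K^3\rho^2H_i^2$. Given the dithers, the summands of $S^i_\tau$ are independent. So by \eqref{eq:l2} the expected conditional variance is at most
\[
\sum_{t<\tau}\E\norm{\cQ(\tilde\bg^i_t;\uu^i_t)-\cQ(\nabla f_i(\yy);\uu^i_t)}^2\le m(\sigma^2+6\rho\sigma H_i)\,.
\]
As $\frac1n\sum_iH_i\le H$, we get $\E\norm{S_\tau}^2\le m^2M^2$.

\emph{The correction.} Let $\cF_t$ be generated by the shifts $\zz^i$ and by all samples and points $v^i_k$ with $k<t$. It determines $r_t:=\norm{\xx_t-\yy}$. Given $\cF_t$, the variables $\xi^i_t$, $v^i_t$, $i\in[n]$, are independent, and each coordinate of $\uu^i_t$ has density at most $\eu$ by Lemma~\ref{lem:seq}(b). We integrate over the dither with \eqref{eq:l1} or \eqref{eq:l2}, and then over the sample with \eqref{eq:smooth}:
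\[
\norm{\E[\Delta^i_t\mid\cF_t]}\le3\eu Lr_t\,,\qquad\E[\norm{\Delta^i_t}^2\mid\cF_t]\le\eu\big((1+3\rho)L^2r_t^2+6\rho H_iLr_t\big)\,.
\]
The second bound uses $\norm{\bg^i_t}\le\norm{\tilde\bg^i_t}+\norm{\bg^i_t-\tilde\bg^i_t}$. Thus $\bb_t:=\E[\Delta_t\mid\cF_t]$ satisfies $\norm{\bb_t}\le9Lr_t$. The $\Delta_t-\bb_t$ are martingale differences, each an average of $n$ conditionally independent terms. Using $(1+3\rho)/n\le4m$ and $\rho H/n\le mM$,
\[
\E\Big\|\sum_{t<\tau}(\Delta_t-\bb_t)\Big\|^2\le\frac{\eu m}n\big((1+3\rho)L^2R^2+6\rho HLR\big)\le\eu m^2(4L^2R^2+6LRM)\le m^2(9LR+M)^2.
\]

Minkowski's inequality now gives $R\le\eta(2M+18LR)\le2\eta M+R/2$. The bound $\norm{\cQ(\bg;\uu)}\le(1+\rho)\norm{\bg}$ shows that $R$ is finite, so $R\le4\eta M$. Finally, $\E\xx_m-\yy+\eta\nabla f(\yy)=-\gamma\sum_{t<m}\E\bb_t$ has norm at most $9\eta LR$.
\end{proof}

\paragraph{The epoch length.} We choose $m$ so that the variance terms in $M^2$ fall below a target $V$.
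\begin{lemma}\label{lem:m}
Let $V>0$ and $a:=\frac\rho{\sqrt n}\big(Z+\frac{2(\sigma+\zeta)}{\sqrt V}\big)$. There is an integer $m\ge\rho/n$ with
\[
m=\cO\Big(1+\frac{\rho Z^2}n+\frac{\nu^2}{nV}+a\log^{3/2}(2+a)\Big)
\]
such that $M^2\le6\norm{\nabla f(\yy)}^2+V$ for all $\yy$.
\end{lemma}
\begin{proof}
Since $K=\cO(\log2m)$, some $m$ of this size satisfies $m\ge\max\{K^{3/2}a,\ \rho Z^2/n,\ 18\nu^2/(nV)\}$. Write $G=\norm{\nabla f(\yy)}$. By \eqref{eq:zeta}, $H^2\le(\sigma+\zeta)^2+Z^2G^2$. The last term of $M^2$ is therefore at most $2G^2+V/2$. As $6\sigma ZG\le3\sigma^2+3Z^2G^2$, the middle term is at most $(9\nu^2+3\rho Z^2G^2)/(nm)\le V/2+3G^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nc}]
Take $m$ from Lemma~\ref{lem:m} and $\eta=\frac1{528L}$. Smoothness, Lemma~\ref{lem:epoch} and $\norm{\nabla f(\yy)}\le M$ give
\begin{align}
\E f(\xx_m)\le f(\yy)-\eta\norm{\nabla f(\yy)}^2+44\eta^2LM^2\le f(\yy)-\frac\eta2\norm{\nabla f(\yy)}^2+\frac{\eta V}{12}\,.\label{eq:descent}
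\end{align}
Over $N$ epochs, the average of $\E\norm{\nabla f(\yy)}^2$ is thus at most $\frac{2F_0}{\eta N}+\frac V6$. Inside an epoch, $\E\norm{\nabla f(\xx_t)}^2\le(M+LR)^2\le4M^2$. For $T=Nm$ this yields
\[
\frac1T\sum_{t<T}\E\norm{\nabla f(\xx_t)}^2\le\frac{48F_0}{\eta N}+8V\,.
\]
Choose $V=\epsilon/16$ and $N=\lceil96F_0/(\eta\epsilon)\rceil$.
\end{proof}

\section{Lower Bounds for Correlated Dithers}\label{sec:lower}
In this section $\cQ$ is the QSGD quantizer of Section~\ref{sec:ass}, $d$ is even, $\rho=\sqrt d/s$, $\zeta>0$ and $\sigma\le\zeta$. A \emph{dithering scheme} is any random array $(u^i_{t,j})$ whose entries are uniform on $[0,1)$ and which is independent of the data and the samples. Its joint law may depend on $T$ and on all problem parameters. The letter $c$ denotes positive absolute constants.

\subsection{Arbitrary servers}
Let the server know the dithers and choose the query points $\xx_t$ and the output $\hat\xx$ by any rule. In round $t$, worker $i$ replies with $\cQ(\bg^i(\xx_t,\xi^i_t);\uu^i_t)$.

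\begin{theorem}\label{thm:any}
Let $n\ge2$ and $\mu>0$. For every dithering scheme and every server that runs $T$ rounds, there is a $\mu$-strongly convex instance satisfying \eqref{eq:noise}--\eqref{eq:zeta} with $L=2\mu$ and $Z=2$ on which
\[
\E f(\hat\xx)-f^\star\ge\frac c{\mu n}\min\Big\{\zeta^2,\ \frac{\sigma^2+\rho\sigma\zeta}T+\frac{\rho^2\zeta^2}{T^2}\Big\}\,.
\]
\end{theorem}
Up to logarithms, the leading term of Theorem~\ref{thm:sc} is therefore optimal for all $\kappa\ge2$, and the second term is optimal for bounded $\kappa$. Server memory, stepsize schedules and correlation across workers do not change this.

\subsection{D-QSGD on non-convex problems}
\begin{theorem}\label{thm:lownc}
Let $n\ge3$, $\rho\le2$, $Z=2$ and $\epsilon\le c\min\{LF_0,\rho^2\zeta^2/n\}$. Fix a stepsize $\gamma>0$, a horizon $T$ and a dithering scheme that is independent across workers. Suppose that D-QSGD achieves $\frac1T\sum_{t<T}\E\norm{\nabla f(\xx_t)}^2\le\epsilon$ on all instances that satisfy \eqref{eq:noise}--\eqref{eq:zeta} and $f(\xx_0)-f^\star\le F_0$. Then
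\[
T\ge c\bigg(\frac{\sigma^2+\rho\sigma\zeta}{n\epsilon^2}+\frac{\rho\zeta}{\sqrt n\,\epsilon^{3/2}}\sqrt{\log\frac{\rho^2\zeta^2}{n\epsilon}}\bigg)\cdot LF_0\,.
\]
If the dithers are also independent over time, then $T\ge c\,\frac{\rho^2\zeta^2}{n\epsilon^2}\cdot LF_0$.
\end{theorem}
The last claim shows that the gain of Theorem~\ref{thm:nc} over independent rounding is a difference between the methods, and not only between their analyses.

\section{Other Quantizers with Finitely Many Bits}
For a linear quantizer, the left side of \eqref{eq:l2} is quadratic in $\norm{\bg-\bg'}$, and no $\sigma\zeta$ term arises. Linear maps send real numbers, however. We now show that with a finite bit budget some dependence on $\zeta$ remains for all unbiased quantizers, including vector quantizers and rounded sketches.

\begin{proposition}\label{prop:bits}
Let $\hh\sim\mathcal N(\mathbf0,\frac{\zeta^2}dI)$, $\xi\sim\mathcal N(\mathbf0,\frac{\sigma^2}dI)$ with $\sigma>0$, and a random map $\cQ$ be independent. Assume $\E\cQ(\bg)=\bg$ for all $\bg$. If $Y=\cQ(\hh+\xi)$ is square integrable and has entropy at most $B$ bits given $\cQ$, then
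\[
\E\norm{Y-\E[Y\mid\hh,\cQ]}^2\ge\sigma^2\,\frac d{2B}\log_2\Big(1+\frac{\zeta^2}{\sigma^2}\Big)\,.
\]
\end{proposition}
For workers with constant local gradients, the messages are independent given the data and the quantizers. This part of the variance therefore adds up over rounds and over workers, whatever the correlation between the quantizers. For $\zeta\ge\sigma$ the bound is attained up to a constant: keep a random fraction $p$ of the coordinates and round them on a grid of width $\sigma/\sqrt d$. The left side is then $\cO(\sigma^2/p)$, and $B=\cO(pd\log(2\zeta/\sigma))$. The proposition concerns servers that add up the messages, as in D-QSGD. It makes no claim about other decoders.

\section{Conclusion}
Correlating the rounding over time turns the $\zeta^2$ in the leading term of D-QSGD into $\sigma\zeta$, and for QSGD no dithering scheme does better. Three questions remain open. The exponent of the logarithm in the non-convex rate lies between $1/2$ and $3/2$. The dependence on $\kappa$ in the lower-order terms of Theorem~\ref{thm:sc} may not be optimal. For convex functions with $\mu=0$, the bias in Lemma~\ref{lem:epoch} prevents us from improving the $\epsilon^{-2}$ rate in function value.

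\appendix
\section{Technical Lemmas}\label{app:tech}
\paragraph{General bounds.} We have $|q_j(\bg,u)-g_j|\le w_j(\bg)$, so $\norm{\cQ(\bg;\uu)}\le(1+\rho)\norm{\bg}$. The function $\psi_j:=q_j(\bg,\cdot)-q_j(\bg',\cdot)$ has mean $g_j-g_j'$ and oscillation at most $w_j(\bg)+w_j(\bg')$. Hence
\[
\int\psi_j^2-(g_j-g_j')^2=\int\psi_j\Big(\psi_j-\int\psi_j\Big)\le\big(w_j(\bg)+w_j(\bg')\big)\int|\psi_j|\,.
\]
Summing over $j$ and applying Cauchy--Schwarz with \eqref{eq:width} and \eqref{eq:l1} proves \eqref{eq:l2}.

\paragraph{The examples.} In each case \eqref{eq:width} is immediate. For floating point rounding, we round up when $u$ is below the relative position of $g_j$ between its two neighbors. For this quantizer and for sparsification, $q_j$ is a non-decreasing function of $g_j$ alone, so $\int|\psi_j|=|g_j-g_j'|$.

For QSGD we use $\int_0^1|\lfloor a+u\rfloor-\lfloor a'+u\rfloor|\,du=|a-a'|$. With $a'=0$ this settles the case where one vector is zero. Otherwise, with $\lambda'=\norm{\bg'}/s$,
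\[
\int|\psi_j|\le|\lambda-\lambda'|\frac{|g_j|}\lambda+\lambda'\Big|\frac{g_j}\lambda-\frac{g'_j}{\lambda'}\Big|\le2|g_j|\frac{\norm{\bg-\bg'}}{\norm{\bg}}+|g_j-g_j'|\,,
\]
and \eqref{eq:l1} follows from the triangle inequality.

\section{Strongly Convex Case}
\begin{proof}[Proof of Theorem~\ref{thm:sc}]
Let $\eta=\frac1{2592L\kappa}$, $X=\norm{\yy-\xx^\star}^2$ and $F=f(\yy)-f^\star$. Lemma~\ref{lem:epoch} and strong convexity give
\[
\E\norm{\xx_m-\xx^\star}^2\le(1-\eta\mu)X-2\eta F+72\eta^2LM\sqrt X+16\eta^2M^2\,.
\]
By Young's inequality, the third term is at most $\frac{\eta\mu}2X+\eta^2M^2$. Lemma~\ref{lem:m} gives $M^2\le12LF+V$, so
\[
\E\norm{\xx_m-\xx^\star}^2\le(1-\eta\mu/2)X-\eta F+17\eta^2V\,.
\]
Multiply the inequality for epoch $k$ by $(1-\eta\mu/2)^{-(k+1)}$ and sum over $k<N$:
\[
\E f(\xx_{\rm out})-f^\star\le\eta^{-1}(1-\eta\mu/2)^N\norm{\xx_0-\xx^\star}^2+17\eta V\,.
\]
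Take $V=\frac\epsilon{34\eta}=\Theta(\mu\kappa^2\epsilon)$ and $N=\tilde\cO(\kappa^2)$. The bound on $T=Nm$ follows from Lemma~\ref{lem:m}.
\end{proof}
For Remark~\ref{rem:pl}, insert $\norm{\nabla f(\yy)}^2\ge2\mu F$ in \eqref{eq:descent}. After $N$ epochs the gap is at most $(1-\frac1{528\kappa})^NF_0+\frac V{12\mu}$. Take $V=\mu\epsilon$ and $N=\tilde\cO(\kappa)$.

\section{Lower Bounds}
Identify $\R^d$ with $\mathbb C^{d/2}$, let $r:=\zeta/\sqrt{2d}$ and let $\theta\in\{0,\sigma/\zeta\}$. A \emph{hard worker} has independent uniform angles $\phi_1,\dots,\phi_{d/2}$ as its data. At every $\xx$, its stochastic gradient is
\[
\bg=r\big(\eu^{\mathrm i(\phi_l+\theta\beta_l)}\big)_{l\le d/2}\,,
\]
where the $\beta_l$ are fresh and independent with density $\cos^2(\pi\beta/2)$ on $[-1,1]$. Its local function is $\lin{\hh,\xx}$, with
\[
\hh=\E\bg=r\,\E\cos(\theta\beta_1)\,(\eu^{\mathrm i\phi_l})_l\,,\qquad \E\cos(\theta\beta_1)\ge\tfrac12\,.
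\]
The variance is at most $\theta^2\zeta^2/4\le\sigma^2$. Since $\norm{\bg}=\zeta/2$ always, QSGD uses the fixed grid $\lambda=\rho r/\sqrt2$. Different hard workers have independent data.

\begin{lemma}\label{lem:est}
For every dithering scheme, an estimate $\hat\hh$ computed from the dithers and $T$ messages of a hard worker satisfies
\[
\E\norm{\hat\hh-\hh}^2\ge c\,\zeta^2\min\Big\{1,\ \frac{\theta^2+\rho\theta}T+\frac{\rho^2}{T^2}\Big\}\,.
\]
\end{lemma}
\begin{proof}
Fix $l$ and $\alpha\in(0,1]$. Write $\phi_l=z+b\alpha$ with a uniform angle $z$ and an independent fair bit $b$. Condition on $z$ and on the dithers. Only the $l$th pair of coordinates of the messages depends on $b$, and given $b$ the rounds are independent.

The noisy angle lies in the arc $[z-\theta,z+\theta+\alpha]$. Call a round informative if the rounded pair is not constant along this arc. Each of the two coordinates ranges over an interval of length at most $r(2\theta+\alpha)$, and each dither is uniform. So a round is informative with probability at most $2r(2\theta+\alpha)/\lambda\le6(\theta+\alpha)/\rho$.

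We compare $b=0$ and $b=1$ in the squared Hellinger distance $\frac12\int(\sqrt{p_0}-\sqrt{p_1})^2$. It is zero in an uninformative round. In any round it is at most the distance between the noisy angles. The square root of the density of $\beta_l$ has a derivative of squared $L^2$ norm $\pi^2/4$, so this distance is at most
\[
\min\Big\{1,\frac{\pi^2\alpha^2}{8\theta^2}\Big\}\le\frac{8\alpha^2}{(\theta+\alpha)^2}\,.
\]
By subadditivity, the expected squared distance between the two transcripts is at most
\[
48\,T\min\Big\{\frac{\alpha^2}{\theta^2},\frac{\alpha^2}{\rho\theta},\frac\alpha\rho\Big\}\,.
\]
This is at most $1/8$ for $\alpha^2=c\min\{1,\max\{\theta^2/T,\rho\theta/T,\rho^2/T^2\}\}$ with $c$ small. The expected total variation distance is then at most $1/2$. The two values of $h_l$ are at least $r\alpha/4$ apart, so Le Cam's two-point bound gives $\E|\hat h_l-h_l|^2\ge\frac14(r\alpha/4)^2\cdot\frac12$. Sum over $l$.
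\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Take $n'=\lfloor n/2\rfloor$ hard workers with $\theta=\sigma/\zeta$. Give the others $\frac n{n-n'}\cdot\frac\mu2\norm{\xx}^2$, without noise. Then $\nabla f(\xx)=\mu\xx+\bar\hh$ with $\bar\hh=\frac1n\sum_{i\le n'}\hh^i$ and $\norm{\bar\hh}\le\zeta/4$. Condition \eqref{eq:zeta} holds because
\[
\frac1n\sum_i\norm{\nabla f_i(\xx)}^2\le\frac{\zeta^2}8+2\mu^2\norm{\xx}^2\le\zeta^2+4\norm{\nabla f(\xx)}^2\,.
\]
The hard messages do not depend on the queries, and the server can compute the other messages itself. Given the dithers and the hard messages, the $\hh^i$ are independent, and the law of $\hh^i$ depends only on the dithers and on the messages of worker $i$. Therefore
\[
2\mu\,\E[f(\hat\xx)-f^\star]=\E\norm{\mu\hat\xx+\bar\hh}^2\ge\frac1{n^2}\sum_{i\le n'}\E\norm{\hh^i-\hat\hh^i}^2\,,
\]
where $\hat\hh^i$ is the posterior mean. Lemma~\ref{lem:est} gives the claim on average over the data, and hence for some instance.
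\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lownc}]
Let $m:=\lceil1/(\gamma L)\rceil$ and $a:=\rho\zeta/\sqrt{n\epsilon}$. By assumption, $a$ and $LF_0/\epsilon$ exceed a large constant. The instances below can be translated to start at any prescribed $\xx_0$.

\emph{Small steps are slow.} Give all workers the Huber function of the first coordinate $x_1$ whose derivative is $Lx_1$ clipped to $[-\sqrt{2\epsilon},\sqrt{2\epsilon}]$. Start at height $F_0$, without noise. QSGD is exact on vectors with one non-zero entry, so the method is gradient descent. If $2\gamma\epsilon(T-1)\le F_0-\epsilon/L$, all $T$ iterates have $\norm{\nabla f}^2=2\epsilon$. Hence $T-1>F_0/(4\gamma\epsilon)$. It follows that $T\ge2m$, and that
\begin{align}
T\ge\frac{LF_0}{8\epsilon}\,m\qquad\text{if }m\ge2\,.\label{eq:Tm}
\end{align}
It remains to bound $m$ from below.

\emph{Large steps fluctuate.} Take $n'=\lfloor n/3\rfloor$ hard workers and $n'$ noiseless partners with functions $-\lin{\hh^i,\xx}$. Give the rest $\frac L2\norm{\xx}^2$, and let $\xx_0=\mathbf0$. This instance satisfies \eqref{eq:zeta}, and $\norm{\nabla f(\xx)}\ge L\norm{\xx}/3$. So $\frac1T\sum_{t<T}L^2\E\norm{\xx_t}^2\le9\epsilon$.

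For $1\le\tau\le m$, let $nS_{t,\tau}$ be the sum of the messages of the $2n'$ linear workers in rounds $t,\dots,t+\tau-1$. Every other message in round $k$ has norm at most $3L\norm{\xx_k}$. The update rule and $1/\gamma\le mL$ give
\[
\norm{S_{t,\tau}}\le mL\big(\norm{\xx_t}+\norm{\xx_{t+\tau}}\big)+3L\sum_{k=t}^{t+m-1}\norm{\xx_k}\,.
\]
The average of $\E\norm{S_{t,\tau}}^2$ over $0\le t<T-m$ is thus $\cO(m^2\epsilon)$. Given the data, the linear workers are independent and their messages are unbiased, so their variances add. Hence, for every $\tau\le m$,
\begin{align}
\operatorname*{avg}_{i\le n',\ t<T-m}\ \E\Big\|\sum_{k=t}^{t+\tau-1}\big(\cQ(\bg^i_k;\uu^i_k)-\hh^i\big)\Big\|^2=\cO(nm^2\epsilon)\,.\label{eq:window}
\end{align}
Take $\tau=m$ and $\theta=\sigma/\zeta$, and apply Lemma~\ref{lem:est} to the mean message of each window. Since $n\epsilon/\zeta^2$ is small, we obtain
\[
m\ge c\Big(\frac{\sigma^2+\rho\sigma\zeta}{n\epsilon}+a\Big)\,.
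\]
In particular $m$ is large, and \eqref{eq:Tm} applies.

\emph{The logarithm.} Now take $\theta=0$. Fix $i$, $t$ and a real coordinate $j$, and call the dithers of the window $u_0,\dots,u_{m-1}$. Coordinate $j$ of the sum in \eqref{eq:window} equals $-\lambda A_\tau(p)$, where $1-p$ is the fractional part of $h^i_j/\lambda$ and
\[
A_\tau(p):=\#\{k<\tau:u_k<p\}-\tau p\,.
\]
The variable $h^i_j/\lambda$ is distributed as $(\sqrt2/\rho)\cos\phi$. Its density is at least $\rho/(\pi\sqrt2)$ on an interval of length $2\sqrt2/\rho>1$. So $p$ has density at least $1/\pi$ on $[0,1]$, and it is independent of the dithers.

The theorem of \citet{roth} states that for any $m$ points in the unit square, the number of points in $[0,x)\times[0,p)$ differs from $mxp$ by at least $c\log m$ in mean square over $(x,p)\in[0,1]^2$. For the points $(k/m,u_k)$, this difference is within $1$ of $A_{\lceil mx\rceil}(p)$. As $m$ is large,
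\[
\frac1m\sum_{\tau=1}^m\int_0^1A_\tau(p)^2\,dp\ge c\log m\,.
\]
Average \eqref{eq:window} over $\tau$ and use $d\lambda^2=\rho^2\zeta^2/4$. This gives $m^2\ge ca^2\log m$, and so $m\ge ca\sqrt{\log a}$.

If the dithers are independent over time, then $\E A_m(p)^2=m\,\E[p(1-p)]\ge m/(6\pi)$, and \eqref{eq:window} gives $m\ge ca^2$. Inserting these bounds on $m$ in \eqref{eq:Tm} proves all claims.
\end{proof}

\section{Quantizers with Finitely Many Bits}
\begin{proof}[Proof of Proposition~\ref{prop:bits}]
Rescale so that $X=\hh+\xi$ is standard normal, and let $r_0=\sigma^2/(\sigma^2+\zeta^2)$. For $r\in[r_0,1]$, write $X=\hh_r+\xi_r$ with independent centered Gaussians of covariances $(1-r)I$ and $rI$. Define
\[
V(r):=\E\norm{Y-\E[Y\mid\hh_r,\cQ]}^2\,,\qquad J(r):=\E\norm{\E[\xi_r\mid\hh_r,Y,\cQ]}^2\,.
\]
The Hermite expansion of $\cQ$ gives $V(r)=\sum_kW_k(1-(1-r)^k)$ with $W_k\ge0$. So $V(r)/r$ is non-increasing. By unbiasedness and Cauchy--Schwarz,
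\[
rd=\E\lin{Y,\xi_r}=\E\lin{Y-\E[Y\mid\hh_r,\cQ],\ \E[\xi_r\mid\hh_r,Y,\cQ]}\le\sqrt{V(r)J(r)}\,.
\]
The vector $\hh_r$ is an observation of $X$ in Gaussian noise with signal-to-noise ratio $1/r-1$. By \citet{gsv}, for any square integrable input, the derivative of the mutual information with respect to this ratio is half the minimum mean square error. We apply this to $X$, and to $X$ given $(Y,\cQ)$. The two errors differ by $J(r)$, so
\[
B\ln2\ge I(Y;\hh_{r_0}\mid\cQ)=\int_{r_0}^1\frac{J(r)}{2r^2}\,dr\ge\int_{r_0}^1\frac{d^2}{2V(r)}\,dr\ge\frac{d^2r_0}{2V(r_0)}\ln\frac1{r_0}\,.
\]
Undoing the scaling multiplies $V(r_0)$ by $(\sigma^2+\zeta^2)/d$ and gives the claim.
\end{proof}

\end{document}
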